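# Which Degrees Does an Equivariant Graph Neural Network Really Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Graph Neural Networks (GNNs) encode a neighborhood by summing spherical harmonics over its nodes. Symmetric structures show that degree $N$ is needed to encode $N$ neighbors without loss, so a model that keeps every degree up to its maximum needs at least $(N+1)^2$ features. In this paper, we show that almost all of these degrees can be dropped. We give an explicit set of $O(\sqrt N)$ degrees, of total dimension $O(N\log N)$, from which a Lipschitz readout computes every smooth symmetric function of $N$ directions, on all inputs. We prove that both orders are optimal among all equivariant sum aggregations. Since $O(N)$ features suffice without equivariance, the price of equivariance is exactly a factor of order $\log N$. For neighbors in $\mathbb R^3$ we obtain dimension $O(N\log^2N)$ in place of the usual $O(N^3)$, and this is optimal for models with a shared radial basis. Stacking the resulting layer realizes the geometric Weisfeiler–Leman test at nearly the smallest possible width.

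## 1 Introduction

Molecules and other physical systems are commonly modeled as geometric graphs. Models such as TFN [2], ACE [3], MACE [4] and HEGNN [1] begin with the same operation: each node sums the spherical harmonics of its edge directions, with weights that depend on edge lengths and node features. The degrees kept in this sum determine what the node knows about its neighborhood and how much it must store.

Cen et al. [1] proved that particular degrees vanish on $k$-fold structures and regular polyhedra, and concluded that high degrees are necessary. They also tested HEGNN with individual degrees masked, and asked how completeness can be reconciled with limited channels and degrees. This leads to a precise question. *Which sets of degrees lose nothing on any structure of $N$ points, and how small can such a set be?*

The known answers leave a polynomial gap. A set of $N$ directions has $2N$ parameters. Keeping all degrees up to $N$ costs $(N+1)^2$ features, and the best selection we know of, due to Ron and Sun [15], costs $O(N^{3/2})$. For ordinary set functions such gaps are closed by a random linear projection. That is impossible here, because an equivariant linear map cannot mix different degrees.

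In this paper, we close the gap for models with Lipschitz readouts (Table 1). At each dyadic scale $t$ between $\sqrt N$ and $N$, it suffices to keep about $N/t$ consecutive degrees. Conversely, every such model must keep about $N/t$ degrees that are at least $t$. Each scale therefore costs $\Theta(N)$ features.

**Table 1.** Width of equivariant sum aggregation for $N$ points. The requirements are given in Definition 3.1.

| Input | Requirement | Standard construction | This paper |
|---|---|---|---|
| Directions | Lipschitz-universal | $O(N^2)$ | $\Theta(N\log N)$ |
| Points in $\mathbb R^3$, shared radial basis | Lipschitz-universal | $O(N^3)$ | $\Theta(N\log^2N)$ |
| Points in $\mathbb R^3$, any continuous radial functions | Lossless | $O(N^3)$ | $\Omega(N\log N)$ and $O(N\log^2N)$ |

Our contributions are the following.

- We construct a sparse set of degrees that determines every weighted set of $N$ directions, with no genericity or separation assumption (Theorem 3.4).
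- We prove matching lower bounds, which hold even for unweighted inputs and invariant targets (Theorem 3.5).
- We extend both results to $\mathbb R^3$ and obtain an explicit, injective and equivariant message passing layer of nearly optimal width (Section 4).

## 2 Related Works

**Expressivity of equivariant GNNs.** EGNN [5] uses only scalars and vectors, while TFN is universal when its degree is unbounded [7]. Hordan et al. [8] show that one MACE layer is complete with maximal degree $O(N^2)$. Dym et al. [9] obtain completeness from scalars and vectors by using four rounds on the fully connected graph. We study what a single aggregation retains, which is the primitive assumed by the geometric Weisfeiler–Leman (GWL) test [6]. That test postulates an aggregation that is both injective and equivariant. Sverdlov and Dym [10] match it at linear width on generic graphs. Our results include the symmetric graphs of [1, 6].

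**Sum aggregation.** Without equivariance, $O(N)$ summed features determine a multiset of $N$ points in fixed dimension [11, 12]. Generic projections can also preserve Lipschitz bounds [13].

**Interpolation on the sphere.** The degrees in a set $D$ detect every nonzero signed measure with at most $k$ atoms exactly when $D$ induces strict positive definiteness of order $k$ [14]. Ron and Sun [15] showed that one block of order $\sqrt k$ consecutive degrees above $k/2$ suffices. Prony's method uses all degrees up to a cutoff, which is small for well-separated points [16]. The vanishing of individual degrees is studied in [17, 18, 19].

**Origin of the techniques.** Lemma A.2 is a form of the block argument of [15], proved by a positivity argument from the theory of Fischer decompositions [20]. Lemma A.4 is a version of the known principle that Cayley–Bacharach sets with few points lie on curves of low degree [21, 22]. Passing to limits through ranks of moment matrices is classical [23]. To our knowledge, the iteration of these two lemmas across scales, the lower bounds, and the resulting widths are new.

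## 3 Theoretical Analyses

We first fix notation and define what it means to lose nothing. We then state which degrees suffice and how many are necessary. All proofs are in Appendix A.

### 3.1 Preliminaries

**Sum aggregation.** Let $N\ge2$. Let $\Omega$ be the unit sphere $S^2$ or a punctured ball $\{x\in\mathbb R^3:0<\|x\|\le R\}$. A *weighted $N$-set* is a measure $\mu=\sum_{j=1}^Nw_j\delta_{x_j}$ with $x_j\in\Omega$ and $w_j\in\mathbb R$. We write $\mu(f)=\sum_jw_jf(x_j)$, and identify an $N$-element set with its measure of unit weights. A map $\psi:\Omega\to\mathbb R^m$ defines the *sum aggregation* $\Psi(\mu)=\mu(\psi)$ of *width* $m$. It is *equivariant* if $\psi$ is equivariant for an orthogonal representation of $\mathrm O(3)$ on $\mathbb R^m$.

**Degree sets.** Let $Y^{(l)}:S^2\to\mathbb R^{2l+1}$ be the real spherical harmonics of degree $l$. For a finite set $D$ of degrees, put

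$$
\tilde v^{(l)}(\mu)=\mu\big(Y^{(l)}\big),\qquad \tilde v_D=\bigoplus_{l\in D}\tilde v^{(l)},\qquad \dim D=\sum_{l\in D}(2l+1).
$$

These features describe all equivariant aggregations. Indeed, split $\mathbb R^m$ into irreducible representations of $\mathrm{SO}(3)$. In each of them, the vectors fixed by the rotations about an axis form a line. Hence, for $r>0$ and $u\in S^2$,

$$
\psi(ru)=\bigoplus_c\varphi_c(r)\,Y^{(l_c)}(u) \tag{1}
$$

for some radial functions $\varphi_c$. In particular, an equivariant aggregation of width $m$ on $S^2$ is a linear function of some $\tilde v_D$ with $\dim D\le m$.

### 3.2 Aggregation without loss

**Definition 3.1.** An aggregation $\Psi$ is *lossless* if it is injective on $N$-element subsets of $\Omega$. It is *Lipschitz-universal* if, for every $C^\infty$ function $F:(\mathbb R^3)^N\to\mathbb R$ invariant under permutations and $\mathrm O(3)$, there is a Lipschitz readout $g$ such that $F(X)=g(\Psi(X))$ for all $N$-element sets $X\subset\Omega$.

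A lossless aggregation passes the orientation test of [1] on every structure, since $\Psi(QX)=\Psi(X)$ only when $QX=X$. If Lipschitz universality fails for a target $F$, then readouts with bounded Lipschitz constants cannot approximate $F$ arbitrarily well.

**Example 3.2 ($N$-folds).** Rotating a regular $N$-gon about its axis does not change $\tilde v^{(l)}$ for any $l<N$; compare [1, 6]. Every lossless aggregation therefore uses a degree of at least $N$.

**Example 3.3 (No equivariance).** On $S^2$, a generic linear projection of the polynomial moments to $\mathbb R^{6N}$ is lossless and Lipschitz-universal. Appendix A.2 recalls the standard argument.

### 3.3 Sufficient and necessary degrees

Split $\{1,\dots,N\}$ into the dyadic blocks $(\rho,\rho']=(0,1],(1,2],(2,4],\dots$, with the last block cut off at $N$. For $1\le k\le2N$, let $D_k$ contain $0$ and the following degrees from each block with $\rho<\lfloor k/2\rfloor$:

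- all degrees of the block, if $\rho<3\sqrt{2k}$;
- its degrees $l>\rho'-2\lfloor2k/\rho\rfloor$, otherwise.

The sets $D_k$ increase with $k$. The blocks of the first kind end below $6\sqrt{2k}$. A block of the second kind contributes at most $4k/\rho$ degrees, each at most $2\rho$, and hence at most $20k$ dimensions. Summing over powers of two gives

$$
|D_k|=O(\sqrt k),\qquad \dim D_k=O(k\log 2k). \tag{2}
$$

**Theorem 3.4 (Sufficient degrees).** *Let $D=D_{2N}$. For every polynomial $f$ there is a constant $C$ such that all weighted $N$-sets $\mu,\mu'$ on $S^2$ satisfy*

$$
|\mu(f)-\mu'(f)|\le C\,\|\tilde v_D(\mu)-\tilde v_D(\mu')\|. \tag{3}
$$

*Consequently $\tilde v_D$ is injective on weighted $N$-sets and Lipschitz-universal. Every smooth, permutation-invariant and $\mathrm O(3)$-equivariant target is also computed by an equivariant Lipschitz readout.*

By (3), each discarded degree is a Lipschitz function of the retained ones. The largest retained degree is $N$, which is optimal by Example 3.2. For instance, $N=1024$ gives

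$$
D=\{0,\dots,256\}\cup\{481,\dots,512\}\cup\{1009,\dots,1024\},
$$

of dimension $130{,}401$ instead of $1{,}050{,}625$.

The proof alternates two facts. If two structures agree up to degree $\rho$, their difference lies on an algebraic curve of degree $O(N/\rho)$. On such a curve, agreement on $O(N/\rho)$ consecutive degrees forces agreement on all lower degrees. One short window therefore doubles $\rho$, and the next window can be half as long.

The next theorem shows that the logarithm cannot be avoided.

**Theorem 3.5 (Necessary degrees).** *Suppose that, for every $l$, the scalar $\|\tilde v^{(l)}(X)\|^2$ is a Lipschitz function of $\tilde v_D(X)$ on $N$-element sets $X\subset S^2$. Let $s_t=|\{l\in D:l\ge t\}|$. Then*

$$
(s_t+1)(2t+2s_t+1)\ge N\qquad\text{for all integers }t\ge1. \tag{4}
$$

*Consequently $|D|\ge\sqrt{N/2}-2$ and $\dim D\ge\frac14N\ln N-O(N)$.*

The targets in Theorem 3.5 are same-degree inner products, as used in HEGNN, and they are restrictions of invariant polynomials. Together with (1), the two theorems give our main conclusion.

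**Corollary 3.6.** *The smallest width of an equivariant, Lipschitz-universal sum aggregation on $S^2$ is $\Theta(N\log N)$. The smallest number of distinct degrees is $\Theta(\sqrt N)$. The set $D_{2N}$ attains both orders.*

## 4 The Proposed Sparse-Degree Layer

We now include edge lengths and then pass messages.

**Radial channels.** For $x=ru$ with $r>0$ and $u\in S^2$, define

$$
\psi_N(x)=\bigoplus_{a=0}^{2N-1}\ \bigoplus_{l\in D_{\lfloor2N/(a+1)\rfloor}}r^a\,Y^{(l)}(u). \tag{5}
$$

By (2), its width $m_N$ is $O(N\log^2N)$.

We say that an aggregation has a *shared radial basis* if there is one sequence of functions $\varphi_0,\varphi_1,\dots$ such that each degree $l$ uses the first $c_l\ge0$ of them. This covers the usual truncations of the ACE basis. It also covers (5), because the sets $D_k$ are nested.

**Theorem 4.1.** *Let $\Omega$ be a punctured ball.*

1. *The aggregation defined by (5) has all the properties stated for $\tilde v_D$ in Theorem 3.4, with $\Omega$ in place of $S^2$.*
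2. *Every Lipschitz-universal aggregation with a shared radial basis has width at least $\frac18N\ln^2N-O(N\log N)$.*

In $\mathbb R^3$, a logarithmic price remains even if we allow arbitrary radial functions and ask only for injectivity.

**Theorem 4.2.** *If $\psi$ is continuous and equivariant on a punctured ball and its aggregation is lossless, then its width is at least $N\ln N-2N$.*

Without equivariance, width $6N+1$ suffices for this task [12].

**Aggregation of neighbor messages.** Consider geometric graphs with distinct node positions $x_i$, scalar node features $h_i\in\mathbb R^{C_H}$, and at most $N$ neighbors per node. The GWL test compares, up to $\mathrm O(3)$, the geometric computation trees

$$
\mathcal T_i^{0}=h_i,\qquad \mathcal T_i^{\tau+1}=\Big(\mathcal T_i^\tau,\ \big\{(x_j-x_i,\mathcal T_j^\tau):j\in\mathcal N(i)\big\}\Big).
$$

We replace these trees by the steerable features

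$$
\tilde s_i^{\,0}=(1,h_i),\qquad \tilde s_i^{\,\tau+1}=\Big(\tilde s_i^{\,\tau},\ \sum_{j\in\mathcal N(i)}\psi_N(x_j-x_i)\otimes\tilde s_j^{\,\tau}\Big).
$$

**Corollary 4.3.** *The feature $\tilde s_i^{\,T}$ is an equivariant and injective function of $\mathcal T_i^T$. Its width is $(C_H+1)(m_N+1)^T$, whereas every continuous injective encoding needs width at least $3(N-1)^T$.*

For fixed depth and input features, the two widths differ by a factor $O(\log^{2T}N)$.

## 5 Conclusion

Encoding $N$ neighbors without loss requires degree $N$, but only $O(\sqrt N)$ of the degrees below it. With a Lipschitz readout, the optimal width is $\Theta(N\log N)$ for directions and $\Theta(N\log^2N)$ for points with a shared radial basis. Completeness of a single aggregation is thus compatible with a nearly linear number of features, including on symmetric structures.

## A Theoretical Details

### A.1 Functionals of finite rank

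Let $\mathcal P$ be the algebra of real polynomial functions on $S^2$, and let $\mathcal H_l$ be the space of spherical harmonics of degree $l$. The polynomials of degree at most $l$ form the orthogonal sum $\mathcal P_l=\mathcal H_0\oplus\dots\oplus\mathcal H_l$.

For a linear functional $\nu$ on a commutative real algebra, define the ideal

$$
I(\nu)=\{f:\nu(fg)=0\text{ for all }g\}.
$$

The *rank* of $\nu$ is the codimension of $I(\nu)$, that is, the rank of the bilinear form $(f,g)\mapsto\nu(fg)$. We use three elementary facts.

- A signed measure with at most $k$ atoms has rank at most $k$.
- Restriction to a subalgebra does not increase the rank.
- A pointwise limit of functionals of rank at most $k$ has rank at most $k$, because all minors of order $k+1$ still vanish.

The upper bounds follow from the next statement.

**Proposition A.1.** *If a functional $\nu$ on $\mathcal P$ has rank at most $k$ and vanishes on $\mathcal H_l$ for all $l\in D_k$, then $\nu=0$.*

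Most of the proof takes place in two variables. Let $\Pi=\mathbb R[x,y]$, and let $\Pi_l$ be its polynomials of degree at most $l$, with $\Pi_l=0$ for $l<0$. Regard $\Pi$ as a subalgebra of $\mathcal P$, with the inner product of $L^2(S^2)$. Let $W_l$ be the orthogonal complement of $\Pi_{l-1}$ in $\Pi_l$. Then

$$
W_l\subset\mathcal H_l. \tag{6}
$$

To see this, take $g\in\mathcal P_{l-1}$. Its part that is odd in $z$ is orthogonal to $\Pi$. Its even part lies in $\Pi_{l-1}$, since $z^2=1-x^2-y^2$. Thus $W_l\subset\mathcal P_l$ is orthogonal to $\mathcal P_{l-1}$.

**Lemma A.2 (A window controls all lower degrees).** *Let $\lambda$ be a functional on $\Pi$, and let $p\in I(\lambda)$ be nonzero of degree $d$. If $\lambda$ vanishes on $W_l$ for $L-2d<l\le L$, then it vanishes on $\Pi_L$.*

*Proof.* Write $\lambda=\langle f,\cdot\rangle$ on $\Pi_L$, with $f\in\Pi_L$. The hypothesis gives $f\in\Pi_{L-2d}$, so $p^2f\in\Pi_L$. Therefore

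$$
0=\lambda(p^2f)=\int_{S^2}p^2f^2,
$$

and $f=0$. ∎

The following fact about complete intersections is classical.

**Lemma A.3.** *If $p,q\in\Pi$ are coprime, of degrees $e,e'\ge1$, then $\Pi=(p,q)+\Pi_{e+e'-2}$.*

*Proof.* The homogenizations $P,Q\in\mathbb R[x,y,w]$ are coprime, so they have finitely many common zeros in the complex projective plane. Choose a real linear form $\Lambda$ that vanishes at none of them. Modulo $\Lambda$, the forms $P,Q$ are binary forms with no common zero. Their Sylvester matrix is invertible, so they generate all binary forms of degree at least $e+e'-1$.

Hence, for $s\ge e+e'-2$, every form of degree $s+1$ is congruent modulo $(P,Q)$ to $\Lambda$ times a form of degree $s$. Let $A_s$ be the image of $\Pi_s$ in $\Pi/(p,q)$. Setting $w=1$ gives $\dim A_{s+1}\le\dim A_s$. Since $A_s\subset A_{s+1}$, these spaces are equal for all such $s$. ∎

**Lemma A.4 (Vanishing moments force a curve).** *Let $\lambda\ne0$ be a functional on $\Pi$ of rank at most $k$. If it vanishes on $\Pi_\rho$, where $\rho\ge3\sqrt{2k}$, then $I(\lambda)$ contains a nonzero polynomial of degree at most $2k/\rho$.*

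*Proof.* Put $I=I(\lambda)$, and let $p\in I$ be nonzero of the least degree $d$. Then $d\ge1$ and $I\cap\Pi_{d-1}=0$. Thus $d(d+1)/2\le k$, which gives $d<\rho/3$. Put $t=\rho-d$. We claim that

$$
I\cap\Pi_t=p\,\Pi_{t-d}. \tag{7}
$$

Suppose that $q\in I\cap\Pi_t$ is not a multiple of $p$. Write $p=hp'$ and $q=hq'$ with $p',q'$ coprime. Then $p'$ is not constant, so $\deg h<d$ and $h\notin I$. In particular, $q'$ is not constant either.

The functional $\lambda'(f)=\lambda(hf)$ is nonzero, because $h\notin I$. It vanishes on the ideal $(p',q')$ and on $\Pi_{\rho-\deg h}$. However,

$$
\deg p'+\deg q'-2\le d+t-2\deg h-2\le\rho-\deg h.
$$

Lemma A.3 now gives $\lambda'=0$. This contradiction proves (7), and hence

$$
k\ge\dim\Pi_t-\dim\Pi_{t-d}=d(t+1)-\frac{d(d-1)}2\ge d\Big(\rho-\frac{3d}2\Big)\ge\frac{d\rho}2.
$$

This is the required bound on $d$. ∎

**Lemma A.5 (The largest degree needed).** *A functional $\nu$ on $\mathcal P$ of rank at most $k$ that vanishes on $\mathcal P_{\lfloor k/2\rfloor}$ is zero.*

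*Proof.* Otherwise let $l>\lfloor k/2\rfloor$ be least such that $\nu$ does not vanish on $\mathcal P_l$. For $\xi\in\mathbb R^3$, put

$$
H(\xi)=\nu\big((\xi\cdot u)^l\big).
$$

This is a nonzero real form of degree $l$. It is harmonic, because $\|u\|^2=1$ and $\nu$ vanishes on $\mathcal P_{l-1}$. Also $f(\partial)H=l!\,\nu(f)$ for every form $f$ of degree $l$.

Let $b_i$ be the rank of the pairing $\nu(fg)$ between forms of degrees $i$ and $l-i$. It equals the dimension of the span of the $i$-th partial derivatives of $H$, so $b_i\ge1$.

For $0<i<l$ we have $b_i\ge2$. Indeed, take a nonzero partial derivative $H'$ of order $i-1$. It is harmonic of degree at least $2$. If its first derivatives spanned only a line, $H'$ would be a multiple of a power of a real linear form, and no such power is harmonic.

Finally, consider the matrix of $\nu(fg)$ on monomials of degree at most $l$, with blocks indexed by degree. Its block $(i,j)$ is zero when $i+j<l$. Its rank is therefore at least $\sum_{i=0}^l b_i\ge2l>k$, a contradiction. ∎

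*Proof of Proposition A.1.* Let $\lambda$ be the restriction of $\nu$ to $\Pi$. It has rank at most $k$, and by (6) it vanishes on $W_l$ for $l\in D_k$. We show that it vanishes on $\Pi_{\lfloor k/2\rfloor}$, and may assume $\lambda\ne0$.

It vanishes on $\Pi_0$. Suppose that it vanishes on $\Pi_\rho$, where $(\rho,\rho']$ is a block with $\rho<\lfloor k/2\rfloor$. There are two cases.

- If $\rho<3\sqrt{2k}$, the whole block belongs to $D_k$, so $\lambda$ vanishes on $\Pi_{\rho'}$.
- Otherwise Lemma A.4 gives a nonzero $p\in I(\lambda)$ of degree $d\le\lfloor2k/\rho\rfloor$. Every degree in $(\rho'-2d,\rho']$ is at most $\rho$ or belongs to $D_k$. By Lemma A.2, $\lambda$ vanishes on $\Pi_{\rho'}$.

The last block used has $\rho'\ge\lfloor k/2\rfloor$, so the claim follows by induction.

The hypotheses on $\nu$ are invariant under rotations. Hence $\nu((e\cdot u)^j)=0$ for all unit vectors $e$ and all $j\le\lfloor k/2\rfloor$. These functions span $\mathcal P_{\lfloor k/2\rfloor}$, and Lemma A.5 gives $\nu=0$. ∎

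**Proposition A.6.** *Let $\nu$ be a functional on $\mathcal P[r]$ of rank at most $k\le2N$. If it vanishes on $r^a\mathcal H_l$ for all $0\le a<k$ and $l\in D_{\lfloor k/(a+1)\rfloor}$, then $\nu=0$.*

*Proof.* Put $\nu_a(f)=\nu(r^af)$ for $f\in\mathcal P$. If $\nu\ne0$, let $a$ be least with $\nu_a\ne0$. On $\bigoplus_{i=0}^ar^i\mathcal P$, the block $(i,j)$ of the bilinear form of $\nu$ is the form of $\nu_{i+j}$. It is zero for $i+j<a$, and the $a+1$ blocks with $i+j=a$ all equal the form of $\nu_a$. Thus

$$
k\ge(a+1)\operatorname{rank}\nu_a.
$$

So $a<k$ and $\operatorname{rank}\nu_a\le\lfloor k/(a+1)\rfloor$. Proposition A.1 gives $\nu_a=0$, a contradiction. ∎

### A.2 Proofs of the upper bounds

*Proof of Theorem 3.4 and Theorem 4.1(1).* Put $k=2N$, and let $\Psi$ be the aggregation in question. Use the bounded coordinates $u_1,u_2,u_3$, together with $r$ in the case of the ball. For a signed measure $\nu$ with at most $k$ atoms, let $M(\nu)$ be the vector of its values on the monomials whose exponents are all less than $k$.

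For every polynomial $f$ there is a constant $C_f$, independent of $\nu$, such that

$$
|\nu(f)|\le C_f\|M(\nu)\|. \tag{8}
$$

Indeed, on the support of $\nu$ each coordinate satisfies a monic equation of degree $k$ with uniformly bounded coefficients. Reducing $f$ by these equations leaves a combination of the chosen monomials with uniformly bounded coefficients.

Next we show that

$$
\|M(\nu)\|\le C\|\Psi(\nu)\|. \tag{9}
$$

If this fails, there are such measures $\nu_n$ with $\|M(\nu_n)\|=1$ and $\Psi(\nu_n)\to0$. By (8) and a diagonal argument, a subsequence converges on every polynomial. The limit is nonzero, has rank at most $k$, and vanishes on all retained features. This contradicts Proposition A.1 or A.6.

Applying (8) and (9) to $\nu=\mu-\mu'$ proves (3). Injectivity follows because polynomials separate finitely supported measures.

For universality we use two classical theorems. The permutation-invariant polynomials on $(\mathbb R^3)^N$ are generated by finitely many power sums $\sum_jx_j^\alpha$ [25]. For a compact group acting orthogonally, every smooth invariant function is a smooth function of any finite set of generators of the invariant polynomials [24].

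A smooth permutation-invariant target is therefore a Lipschitz function of these power sums on the bounded set $\Omega^N$. By (3), it is a Lipschitz function of $\Psi$. Extend this readout, one coordinate at a time, to a Lipschitz map on the whole feature space. If the target is equivariant, averaging over $\mathrm O(3)$ makes the readout equivariant and preserves its values on the features of $N$-element sets. ∎

*Proof of Example 3.3.* On $S^2$, the vectors $M(\nu)$ form a semialgebraic cone of dimension at most $3k=6N$. Its closure has the same dimension. The kernel of a generic linear map $A$ into $\mathbb R^{6N}$ meets this closure only at $0$. Compactness of the unit sphere gives (9) for $\Psi=AM$, and the rest of the preceding proof applies. ∎

*Proof of Corollary 4.3.* Equivariance and the width follow from the definition, as does the fact that $\mathcal T_i^T$ determines $\tilde s_i^{\,T}$.

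For the converse, use induction on $T$. Apply Theorem 4.1(1) with each coordinate of $\tilde s_j^{\,T-1}$ in turn as the weight at $x_j-x_i$. The first coordinate is $1$, and so determines the set of relative positions. These positions are distinct, so the other coordinates determine the feature $\tilde s_j^{\,T-1}$ attached to each one. By induction they determine the subtrees.

For the lower bound, take a rooted tree with $(N-1)^T$ leaves at depth $T$, and move each leaf independently in a small ball. Different positions give different computation trees. By invariance of domain, a continuous injective encoding needs at least $3(N-1)^T$ coordinates. ∎

### A.3 Proofs of the lower bounds

We build a small cluster of points that is asymptotically invisible to all degrees below $t$ and to any $s$ prescribed higher degrees. Recall that a harmonic has *order* $m$ if it depends on the azimuth $\phi$ through $e^{\mathrm im\phi}$.

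**Lemma A.7 (Hidden clusters).** *Let $t\ge1$, let $E$ be a set of $s$ degrees that are at least $t$, and put $K=(s+1)(2t+2s+1)$. There are signed measures $\nu_\varepsilon$, carried by $K$ distinct points that tend to the north pole as $\varepsilon\to0$, such that:*

1. *the limit $\omega^{(l)}=\lim_{\varepsilon\to0}\tilde v^{(l)}(\nu_\varepsilon)$ exists for every $l$ and has only the orders $\pm t$;*
2. *$\omega^{(l)}=0$ exactly when $l<t$ or $l\in E$.*

*Proof.* Let $P_l$ be the Legendre polynomial, and write $G^{[j]}$ for the $j$-th derivative of $G$. A basis of the complexification of $\mathcal H_l$ is

$$
y_{l,m}=\sigma^{|m|}P_l^{[|m|]}(z)\,e^{\mathrm im\phi},\qquad |m|\le l,\quad \sigma=\sqrt{1-z^2}.
$$

Differentiating Legendre's equation at $z=1$ gives

$$
P_l^{[j+1]}(1)=\frac{l(l+1)-j(j+1)}{2(j+1)}\,P_l^{[j]}(1).
$$

Thus $P_l^{[t+b]}(1)$ equals $P_l^{[t]}(1)$ times a polynomial in $l(l+1)$ of degree exactly $b$. We can therefore choose real $\beta_0,\dots,\beta_s$ such that, for all $l$,

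$$
\sum_{b=0}^s\beta_bP_l^{[t+b]}(1)=P_l^{[t]}(1)\prod_{l'\in E}\big(l(l+1)-l'(l'+1)\big). \tag{10}
$$

Put $z_i=1-(i+1)\varepsilon$ and $\sigma_i=\sqrt{1-z_i^2}$ for $0\le i\le s$. The Lagrange interpolant of a polynomial $G$ at these nodes converges to its Taylor polynomial of degree $s$ at $1$. Differentiating the interpolant gives weights $\gamma_i=O(\varepsilon^{-s})$, independent of $G$, with

$$
\sum_{i=0}^s\gamma_iG(z_i)\longrightarrow\sum_{b=0}^s\beta_bG^{[b]}(1). \tag{11}
$$

Let $B=2t+2s+1$. At each height $z_i$, place a regular $B$-gon with azimuths $\phi_c=2\pi c/B$. Give its vertices the weights $2\gamma_i\sigma_i^{-t}\cos(t\phi_c)/B$. This defines $\nu_\varepsilon$.

Summing over $c$ shows that $\nu_\varepsilon(y_{l,m})=0$ unless $m\equiv\pm t\pmod B$. These two residues are different, since $0<2t<B$. For either of them,

$$
\nu_\varepsilon(y_{l,m})=\sum_{i=0}^s\gamma_i\,\sigma_i^{|m|-t}P_l^{[|m|]}(z_i).
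$$

If $m\ne\pm t$, then $|m|-t\ge B-2t=2s+1$. As $\sigma_i=O(\sqrt\varepsilon)$, the sum is $O(\sqrt\varepsilon)$. The orders $m=\pm t$ occur only for $l\ge t$. For them, (11) shows that the sum tends to (10). Since $P_l^{[t]}(1)>0$ for $l\ge t$, this limit vanishes exactly for $l\in E$. ∎

**Lemma A.8 (Counting).** *Let $n\ge1$ be real. If a finite degree set $D$ satisfies (4) with $n$ in place of $N$, then $|D|\ge\sqrt{n/2}-2$ and $\dim D\ge\frac14n\ln n-O(n)$, with an absolute implied constant.*

*Proof.* Taking $t=1$ gives $2(s_1+2)^2\ge n$, which proves the first bound.

Now let $t\ge\sqrt n$. If $s_t<t$, then (4) gives $s_t+1\ge n/(4t)$. If $s_t\ge t$, then $s_t\ge n/t$. In both cases $s_t\ge n/(4t)-1$, so

$$
\dim D\ge2\sum_{l\in D}l=2\sum_{t\ge1}s_t\ge2\sum_{\sqrt n\le t\le n}\Big(\frac n{4t}-1\Big)\ge\frac14n\ln n-O(n).
$$

This is the second bound. ∎

*Proof of Theorem 3.5.* Suppose that (4) fails for some $t$. Apply Lemma A.7 with $E=D\cap[t,\infty)$, so that $K<N$. Fix a degree $l\ge t$ outside $D$. Let $J$ denote the generator of rotations about the $z$-axis in each representation.

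The vector $\omega^{(l)}$ is nonzero and has orders $\pm t$. Hence $J\omega^{(l)}$ is nonzero and is orthogonal to the value of $Y^{(l)}$ at the north pole. The harmonic

$$
u\longmapsto\langle Y^{(l)}(u),J\omega^{(l)}\rangle
$$

is nonzero and has mean zero, so it is positive on a nonempty open set. Choose a set $U$ of $N-K$ points there.

Let $X_\varepsilon$ consist of $U$ and the $K$ cluster points, all with unit weight. Form $X_{\varepsilon,\eta}$ by rotating each cluster point about the $z$-axis through $\eta$ times its weight in $\nu_\varepsilon$. For small $\varepsilon$, and then small $\eta$, these are $N$-element sets. For every degree $l'$,

$$
\frac{d}{d\eta}\Big|_{\eta=0}\tilde v^{(l')}(X_{\varepsilon,\eta})=J\tilde v^{(l')}(\nu_\varepsilon).
$$

The Lipschitz hypothesis for $\|\tilde v^{(l)}\|^2$ therefore gives a constant $C$, independent of $\varepsilon$, with

$$
2\,\big|\langle\tilde v^{(l)}(X_\varepsilon),J\tilde v^{(l)}(\nu_\varepsilon)\rangle\big|\le C\,\|J\tilde v_D(\nu_\varepsilon)\|.
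$$

As $\varepsilon\to0$, the right side tends to $0$. The left side tends to $2\sum_{u\in U}\langle Y^{(l)}(u),J\omega^{(l)}\rangle>0$. This contradiction proves (4), and Lemma A.8 gives the remaining claims. ∎

*Proof of Theorem 4.1(2).* Let $E_a=\{l:c_l>a\}$ be the set of degrees that use $\varphi_a$. These sets decrease with $a$, and the width is $\sum_a\dim E_a$. We claim that $E_a$ satisfies (4) with $N/(a+1)$ in place of $N$.

Suppose this fails at $t$. Apply Lemma A.7 to $E_a\cap[t,\infty)$, so that $(a+1)K<N$. Choose distinct radii $r_0,\dots,r_a\in(0,R]$ and a nonzero vector $(\alpha_0,\dots,\alpha_a)$ with

$$
\sum_i\alpha_i\varphi_b(r_i)=0\qquad\text{for }0\le b<a.
$$

Fix $l\ge t$ outside $E_a$. By the Vandermonde determinant, $\kappa=\sum_i\alpha_ir_i^{l+2e}$ is nonzero for some $e\in\{0,\dots,a\}$.

Place a copy of the cluster at each radius $r_i$, and rotate its points as in the preceding proof, with $\alpha_i\eta$ in place of $\eta$. Complete the set with $N-(a+1)K$ fixed points at radius $R$, whose directions form a set $U$ chosen as before. At $\eta=0$, the feature given by $\varphi_bY^{(l')}$ has derivative

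$$
\Big(\sum_i\alpha_i\varphi_b(r_i)\Big)J\tilde v^{(l')}(\nu_\varepsilon).
$$

This is zero for $b<a$. For $b\ge a$ it tends to zero, since $l'\in E_b\subset E_a$.

On the other hand, consider the invariant polynomial

$$
F(X)=\Big\|\sum_{ru\in X}r^{l+2e}\,Y^{(l)}(u)\Big\|^2.
$$

Its derivative at $\eta=0$ tends to $2\kappa R^{l+2e}\sum_{u\in U}\langle Y^{(l)}(u),J\omega^{(l)}\rangle\ne0$. Thus $F$ has no Lipschitz readout, which proves the claim.

By Lemma A.8, the width is at least

$$
\sum_{j=1}^{N}\Big(\frac N{4j}\ln\frac Nj-O\Big(\frac Nj\Big)\Big)\ge\frac18N\ln^2N-O(N\log N),
$$

as required. ∎

*Proof of Theorem 4.2.* Write $\psi$ as in (1), and let $C_t$ be the number of channels with $l_c\ge t$. Suppose that $2t(C_t+1)\le N$ for some $t\ge1$.

Map each increasing tuple of $C_t+1$ radii in $(0,R)$ to its sums under the $C_t$ radial functions with $l_c\ge t$. This map is continuous, so by invariance of domain it is not injective. After removing common elements, we obtain disjoint nonempty sets of radii $A$ and $A'$, each of size at most $C_t+1$, with

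$$
\sum_{r\in A}\varphi_c(r)=\sum_{r\in A'}\varphi_c(r)\qquad\text{whenever }l_c\ge t.
$$

Let $G$ be a regular $t$-gon on the equator, and let $G'$ be its rotation by $\pi/t$. Let $X$ carry $G$ at the radii in $A$ and $G'$ at those in $A'$. Let $X'$ be obtained by exchanging $G$ and $G'$. In channel $c$, the features of $X$ and $X'$ differ by

$$
\Big(\sum_{r\in A}\varphi_c(r)-\sum_{r\in A'}\varphi_c(r)\Big)\big(\tilde v^{(l_c)}(G)-\tilde v^{(l_c)}(G')\big).
$$

The first factor vanishes for $l_c\ge t$, and the second for $l_c<t$. Adding the same extra points to both sets gives two different $N$-element sets with equal features.

A lossless aggregation must therefore have $C_t>N/(2t)-1$ for all $t\ge1$. Its width is at least $2\sum_{t=1}^NC_t\ge N\ln N-2N$. ∎

### A.4 Further discussion

The proof of Lemma A.2 works unchanged on $\mathcal P$, and this constrains the degeneration patterns tabulated in [1]. Any $N$ points are zeros of a nonzero element of $\mathcal P_d$ with $d=\lfloor\sqrt N\rfloor$. Since $\tilde v^{(0)}\ne0$ for positive weights, no such structure can degenerate on $2\lfloor\sqrt N\rfloor$ consecutive degrees. The octahedron (degrees $1$ to $3$) and the icosahedron (degrees $1$ to $5$) attain the longest runs allowed.

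Two logarithmic gaps remain open. On $S^2$, we do not know whether width $O(N)$ is possible when only injectivity is required; this is related to linear dependence among powers of binary quadratic forms [19]. In $\mathbb R^3$, we do not know whether radial functions that vary with the degree can reduce the width from $O(N\log^2N)$ to $O(N\log N)$.

## B Limitation

The results concern worst-case expressivity, and we report no experiments. Our constants are not optimized, and the construction on $S^2$ drops no degree when $N\le64$. The Lipschitz constants come from a compactness argument, so we do not bound their growth with $N$ or the size of the readout. The lower bounds concern a single sum aggregation and allow points to be arbitrarily close. They do not exclude smaller widths for well-separated inputs or for several rounds of communication on a fully connected graph.
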